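# Path-Based Spectral Clustering: Optimal Robustness to Outliers and Balance-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many uniform outliers a clustering method can withstand when each cluster has at least $m$ random points on a connected $d$-dimensional set in $\mathbb R^D$. The main theorem of Little, Maggioni and Murphy on spectral clustering with the longest-leg path distance (LLPD) allows order $m^{\frac{D}{d+1}\frac{k}{k+1}}$ outliers, where $k$ is a denoising parameter. We show that their algorithm tolerates order $m^{D/d}$. If the denoising step uses the product of the legs of a path in place of the longest leg, the tolerance rises to order
$$m^{D/d}(\log m)^{D/d-1}.$$
At this noise level the eigengap gives the number of clusters and every cluster point is labeled correctly, however unequal the cluster sizes. For $d\ge2$ and $D\ge2d$, no method improves on this rate by more than a constant factor. For $D<2d$ we show that the optimal order is $m^2$. For $d=1$ we determine it up to a power of $\log m$.

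## 1 Introduction

Clusters in high-dimensional data often lie near low-dimensional sets. Their points are then much closer to one another than the points of a diffuse background are, so the clusters may be recoverable even when almost all of the data are outliers. Path-based distances (Fischer and Buhmann, 2003) exploit this without restricting the shape of the clusters.

Little, Maggioni and Murphy (2020), henceforth LMM, analyzed one such method. It discards points whose LLPD-nearest neighbors are far away, then applies spectral clustering with the LLPD to the rest. They proved that it recovers the number of clusters and the labels when the number of outliers is below a certain power of the smallest cluster size $m$. This article asks for the largest number of outliers at which those conclusions are possible.

### 1.1 Summary of Results

First, we show that LLPD spectral clustering *tolerates order $m^{D/d}(\log m)^{D/d-1}$ outliers* after a new denoising step. With the original step it tolerates order $m^{D/d}$. Both results use the fact that denoising may delete most cluster points. It only has to leave a set that is close to the clusters in Hausdorff distance.

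Second, we prove a *deterministic guarantee for ultrametric spectral clustering*. The accuracy condition of LMM requires certain kernel errors to be of order $K^{-3}\zeta^{-2}$, where $K$ is the number of clusters and $\zeta$ measures imbalance. We show that an absolute constant suffices.

Finally, we prove a *lower bound for all methods*. With a counting argument for $D<2d$, it determines the optimal noise level up to constants for all $2\le d<D$.

**Article outline.** Section 2 reviews earlier work, and Section 3 states the model and the results. Sections 4 and 5 analyze denoising and the spectral step. Section 6 treats optimality, Section 7 treats computation, and Section 8 concludes. The longer proofs are in the appendices.

### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $X$, $X_N$ | Data ($n$ points) and denoised data ($N$ points) |
| $n_l$, $\tilde n$ | Size of cluster $l$ and number of noise points |
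| $m$, $L$, $\alpha$ | $\min_l n_l$, $\log m$, and $D/d$ |
| $\tau$, $\delta$ | Tube radius and cluster separation |
| $\zeta_n$ | $\sum_l n_l/m$ |
| $V(s)$ | $s^D\max(s,\tau)^{d-D}$ |
| $B(x,s)$ | Closed Euclidean ball |
| $s$-net | Maximal subset with pairwise distances greater than $s$ |
| $s$-connected | Connected when points at distance at most $s$ are joined |

## 2 Background

### 2.1 Spectral Clustering

Given a metric $\rho$ on a finite set and a kernel $f$, let $W_{xy}=f(\rho(x,y))$. Let $\mathbf D$ be the diagonal matrix of degrees $d_x=\sum_yW_{xy}$. The normalized Laplacian $L_{\rm SYM}=I-\mathbf D^{-1/2}W\mathbf D^{-1/2}$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Let $\Phi$ have its first $K$ orthonormal eigenvectors as columns. The *spectral embedding* sends $x$ to the row $\Phi_x$, scaled to unit length (Ng et al., 2002).

An embedding is a *perfect representation* of a partition if, for some $s>0$, distances within groups are at most $s$ and distances between groups are at least $4s$ (Vu, 2018). Single linkage or furthest-point seeding then recovers the partition. Such procedures are called *clustering by distances*.

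### 2.2 Background on LLPD

The LLPD between two points of a finite set $Y\subset\mathbb R^D$ is the least $s$ for which a path in $Y$ with legs of length at most $s$ joins them. It is an ultrametric. Later work on path-based clustering has concentrated on Fermat distances (García Trillos et al., 2023; Chazal et al., 2023). To our knowledge it does not raise the number of outliers tolerated in the present model.

### 2.3 Clustering and Detection Among Outliers

In essentially the same model, Arias-Castro (2011) removes points of low degree before clustering. Optimized over the scale, his condition allows $\tilde n=o(m^\alpha L^{1-\alpha})$ outliers, placed away from the clusters.

For the easier task of detecting a cluster, he records $\tilde n=o(m^\alpha)$ as the best known rate (see Arias-Castro et al., 2005). He suggests that this is optimal up to logarithms. We confirm the suggestion for $D\ge2d$, and show that it fails for $D<2d$ when the noise is exactly uniform. If the clusters are assumed to be $C^2$ manifolds, more noise can be tolerated (Arias-Castro et al., 2011).

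## 3 Major Contributions

### 3.1 Motivating Example

The following heuristic explains the new denoising rule. Consider paths on $p$ points with legs of lengths roughly $\ell_1,\dots,\ell_{p-1}$. A cluster contains about $m^p\prod\ell_i^d$ of them, and the noise about $\tilde n^p\prod\ell_i^D$. Both counts depend only on the product of the legs.

A bound on the longest leg uses essentially one scale. A bound on the product allows about $L$ scales for each leg. In effect it replaces $m$ by $mL$ and $\tilde n$ by $\tilde nL$, which turns the condition $\tilde n\lesssim m^\alpha$ into $\tilde nL\lesssim(mL)^\alpha$.

### 3.2 Data Model and Assumptions

We use the low-dimensional large noise (LDLN) model of LMM, with $1\le d<D$ and $K\ge2$. Let $\mathcal S_d(\kappa,\epsilon_0)$ be the class of connected sets $S\subset\mathbb R^D$ of finite Hausdorff measure $\mathcal H^d(S)$ such that
$$\kappa^{-1}s^d\le \frac{\mathcal H^d(S\cap B(x,s))}{\mathcal H^d(B_1)}\le\kappa s^d\qquad(x\in S,\ 0<s<\epsilon_0),$$
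where $B_1$ is the unit ball of $\mathbb R^d$.

**Definition 3.1 (LDLN data).** For $1\le l\le K$, let $\mathcal X_l$ be the $\tau$-neighborhood of some $S_l\in\mathcal S_d(\kappa,\epsilon_0)$, where $0\le\tau\le\epsilon_0/5$. These regions lie in a set $\mathcal X$ of finite volume, at mutual distance at least $\delta>0$. Put $\mathcal C=\bigcup_l\mathcal X_l$. The cluster $X_l$ consists of $n_l$ draws from the uniform law $\mu_l$ on $\mathcal X_l$, which is normalized $\mathcal H^d$ if $\tau=0$. The noise $\tilde X$ consists of $\tilde n$ uniform draws from $\mathcal X\setminus\mathcal C$. All draws are independent, and their union $X$ is observed in random order.

Positive constants $c,C,c_i,C_i$ depend only on $K,d,D,\kappa,\epsilon_0$, an upper bound on $\mathcal H^d(S_l)$, and a positive lower bound on the volume of $\mathcal X\setminus\mathcal C$. Unnumbered constants may change from line to line. Throughout, $m$ is large in terms of these quantities and $\delta$.

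**Definition 3.2 (Denoising).**

(a) *LLPD denoising*, the rule of LMM, keeps $x$ if the LLPD to its $k$th LLPD-nearest neighbor is at most $\theta$. Equivalently, the $\theta$-connected component of $x$ has more than $k$ points.

(b) Let $p$ be a power of two with $\log L\le p\le L^{1/3}$, and put $h=e^{-p}$ and $r=ph$. A path of $p$ distinct data points is *light* if each leg is at most $h$ and the product of its $p-1$ legs is at most $\theta^p$. *Product denoising* keeps an $r$-net of the set of starting points of light paths.

In both cases we recompute the LLPD on $X_N$ and use the kernel $f(s)=e^{-s^2/\sigma^2}$. Each discarded point receives the label of its Euclidean nearest neighbor in $X_N$. Let $A_l$ be the set of points of $X_N$ whose nearest region is $\mathcal X_l$, and let $\zeta_N=N/\min_l|A_l|$.

### 3.3 Overview of Main Results

We seek two conclusions:

- **(i)** $\lambda_{K+1}-\lambda_K$ is the unique largest gap in the spectrum of $L_{\rm SYM}$.
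- **(ii)** Clustering by distances on the spectral embedding labels all of $X_1\cup\dots\cup X_K$ correctly, including the discarded points.

**Theorem 3.3 (Product denoising).** *Suppose $\tau\le m^{-5/(3d)}$ and*
$$C_1(mL)^{-1/d}\le\theta\le c_1(\tilde nL)^{-1/D}.\tag{1}$$
*Such a $\theta$ exists whenever*
$$\tilde n\le(c_1/C_1)^D\,m^{D/d}(\log m)^{D/d-1}.$$
*With probability at least $1-2e^{-p}$, the set $X_N$ is within Hausdorff distance $2r$ of $\mathcal C$, conclusion (i) holds for all $28r\le\sigma\le c\delta$, and conclusion (ii) holds for all $\sigma\ge28r$.*

Here $r\to0$, and there is no condition on the ratios of the cluster sizes. The next theorem concerns the original denoising rule and allows every $\tau\le\epsilon_0/5$.

**Theorem 3.4 (LLPD denoising).** *Let $1\le k\le L$, $k\theta\le\delta/4$, and $\tilde n(C_2\tilde n\theta^D)^k\le t$. Assume one of the following.*

*(a) $mV(\theta)\ge C_3L$. In this case put $\epsilon=\theta$.*

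*(b) $mV(\theta)<C_3L$ and $m(c_2mV(\theta))^k\ge L^{D+1}$. In this case put $\epsilon=2/L$.*

*With probability at least $1-t-m^{-c}$, conclusions (i) and (ii) hold whenever*
$$7\epsilon\le\sigma\le\frac{\delta}{2\sqrt{\log(3\zeta_N)}}.\tag{2}$$
*On the same event $\zeta_N\le n$. In case (a), no cluster point is discarded and $\zeta_N\le(1+3^Dk)\zeta_n$.*

Case (a) contains the main theorem of LMM (their Theorem 3.10, detailed in Corollary 5.14), up to the values of the constants. Indeed, their hypotheses give $\theta\ge\tau$ and $\theta\gtrsim m^{-1/(d+1)}$. It also removes their balance factor from the lower bound on $\sigma$.

In case (b), the range (2) is nonempty when $\log n=o(L^2)$. Taking $k=\lfloor L\rfloor$ and $mV(\theta)=1/c_2$ allows
$$\tilde n\le c\min\{m^\alpha,\ m\tau^{d-D}\}$$
with $t=1/m$. For fixed $k,t$ and $\tau\le m^{-2/d}$, the smallest admissible $\theta$ allows order $m^\alpha L^{-\alpha(D+1)/(k+1)}$ outliers. So the exponent $D/d$ is reached even with $k=1$.

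For the converse, fix $\kappa$ large and $\epsilon_0$ small in terms of $d,D$. Let $\mathcal M$ be the class of LDLN models with $\mathcal X=[0,1]^D$, $\tau=0$, $\delta=1/10$, $K\in\{2,3\}$, and all $n_l=m$. Define
$$\Psi(m)=\begin{cases}m^\alpha L^{\alpha-1},&d\ge2,\ D\ge2d,\\ m^2,&D<2d,\\ m^DL^{2D-1},&d=1.\end{cases}$$

**Theorem 3.5 (Lower bound).** *Let $M\ge C_4\Psi(m)$ be an integer.*

*(a) Every estimator of $K$ errs with probability at least $0.49$ on some model in $\mathcal M$ with $\tilde n\le M$.*

*(b) Every procedure that splits the data into two groups has accuracy at most $3/4$ with probability at least $0.3$ on some model in $\mathcal M$ with $K=2$ and $\tilde n=M$.*

Accuracy is the fraction of cluster points labeled correctly, maximized over permutations of the labels.

**Corollary 3.6.** *Let $\tilde n^*(m)$ be the largest integer such that some procedure recovers $K$ and all cluster labels with probability at least $0.9$ on every model in $\mathcal M$ with $\tilde n\le\tilde n^*(m)$. For $2\le d<D$,*
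$$\tilde n^*(m)\asymp\max\{m^2,\ m^{D/d}(\log m)^{D/d-1}\}.$$
*For $d=1$, $\;c\,m^DL^{D-1}\le\tilde n^*(m)\le C\,m^DL^{2D-1}$.*

## 4 Finite Sample Analysis of Denoising

We will use that $V(js)\le j^DV(s)$ for $j\ge1$, and that $V(s)\ge cs^D$ for $s\le\epsilon_0/3$.

**Lemma 4.1.** *For $x\in\mathcal X_l$ and $0<s\le\epsilon_0/3$,*
$$cV(s)\le\mu_l(B(x,s))\le CV(s).$$
*Every $s$-net of $\mathcal X_l$ is $2s$-connected and has between $c/V(s)$ and $C/V(s)$ points.*

*Proof.* For $\tau=0$ the mass bound follows from the definition. For $\tau>0$, Lemma 4.1 of LMM (after Arias-Castro, 2011) states that $\mathcal X_l\cap B(x,s)$ has volume $\asymp s^d\min(s,\tau)^{D-d}$ when $s<2\epsilon_0/5$. An $\epsilon_0/8$-net of $S_l$ has at most $C$ points, and the balls of radius $\epsilon_0/3$ about them cover $\mathcal X_l$. Hence $\mathcal X_l$ has volume $\asymp\tau^{D-d}$, and the mass bound follows.

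The balls of radius $s/2$ about an $s$-net are disjoint, and those of radius $s$ cover the connected set $\mathcal X_l$. This gives the remaining claims. ∎

### 4.1 Removing the Noise

**Proposition 4.2.** *Under LLPD denoising, the following holds with probability at least $1-\tilde n(C_2\tilde n\theta^D)^k$. Every point of $X_N$ is joined to a cluster point by a path in $X_N$ with at most $k$ legs, each at most $\theta$. Moreover $N\le(1+3^Dk)\sum_ln_l$.*

*Proof.* We count spanning trees, a standard device for geometric graphs (see Penrose, 2003). By Cayley's formula, the expected number of $\theta$-connected sets of $k+1$ noise points is at most
$$\binom{\tilde n}{k+1}(k+1)^{k-1}(C\theta^D)^k\le\tilde n(C_2\tilde n\theta^D)^k.$$
Suppose there is none. Then each component of $\tilde X$ has at most $k$ points, and it survives only if it comes within $\theta$ of a cluster point. This gives the paths.

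Distinct components are more than $\theta$ apart, so at most $3^D$ of them meet any ball of radius $\theta$. This gives the bound on $N$. ∎

**Proposition 4.3.** *If (1) holds with $C_1\ge1$ and $c_1$ small, then $\tilde X$ contains a light path with probability at most $e^{-p}$.*

*Proof.* Fix an ordered $p$-tuple of noise points, and let $g_i$ be the $D$th power of its $i$th leg. Given the earlier points, $g_i$ has density at most $C$. The tuple is therefore light with probability at most
$$C^p\int_{[0,1]^{p-1}}\Big(\frac{\theta^{Dp}}{\prod_i g_i}\Big)^{1-1/L}dg=C^p\,\theta^{Dp(1-1/L)}L^{p-1}.$$
The lower bound in (1) gives $\theta^{-D/L}\le e^{2\alpha}$. A union bound over tuples gives probability at most $(C\tilde nL\theta^D)^p\le e^{-p}$. ∎

### 4.2 Retaining the Clusters

The next two results are proved in Appendix A.

**Proposition 4.4.** *The following holds for every $l$ with probability at least $1-m^{-c}$. In case (a) of Theorem 3.4, $X_l$ is $\theta$-connected. In case (b), every point of $\mathcal X_l$ is within $1/L$ of a point of $X_l$ that survives LLPD denoising.*

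**Theorem 4.5.** *Let $\tau\le m^{-5/(3d)}$ and $\theta\ge C_1(mL)^{-1/d}$, with $C_1$ large. With probability at least $1-e^{-p}$, every point of every $\mathcal X_l$ is within $2h$ of the starting point of a light path in $X_l$.*

## 5 Performance Guarantees for the Spectral Step

### 5.1 Ultrametric Spectral Clustering

**Assumption 1.** A set of $N>K$ points with an ultrametric $\rho$ is partitioned into $A_1,\dots,A_K$. Distances within groups are at most $\epsilon$, and distances between groups are at least $\Delta>\epsilon$. Each group has at least $N/\zeta$ points.

**Theorem 5.1.** *Under Assumption 1, let $f\ge0$ be nonincreasing with $f(0)=1$, and suppose $a=f(\epsilon)>b=f(\Delta)$. Put*
$$\eta=1-a,\qquad\gamma=\frac{a-b}{a+(\zeta-1)b}.$$
*Then $\lambda_K\le1-\gamma$ and $1-\eta\le\lambda_{K+1}\le\lambda_N\le1$.*

*If $\eta\le\gamma/20$, there is an orthonormal basis $o_1,\dots,o_K$ such that every $x\in A_l$ is embedded within $2.1\eta/\gamma$ of $o_l$. In particular, the embedding is a perfect representation.*

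The proof is in Appendix B.

**Corollary 5.2.** *Under Assumption 1, let $f(s)=e^{-s^2/\sigma^2}$ with $\sigma\ge7\epsilon$.*

*(a) If $\sigma\le\Delta/\sqrt{\log(3\zeta)}$, then (i) holds and the representation is perfect.*

*(b) If $\Delta\ge7\epsilon\sqrt\zeta$, then the representation is perfect.*

*Proof.* We have $\eta\le\epsilon^2/\sigma^2\le1/49$.

In (a), $1-\gamma\le\zeta b/a\le1/(3a)<0.35$. Thus $\eta/\gamma<1/20$, and the $K$th gap is at least $\gamma-\eta>1/2$. It is the largest gap because the spectrum lies in $[0,1]$.

In (b), $1/\gamma=1+\zeta/(a/b-1)\le1+\zeta\sigma^2/(\Delta^2-\epsilon^2)$. Hence $\eta/\gamma\le1/49+1/48<1/20$. ∎

### 5.2 LLPD Spectral Clustering After Denoising

**Lemma 5.3.** *(a) Suppose $X_N$ is within Hausdorff distance $s\le c\min(\delta,1)$ of $\mathcal C$. Then its LLPD satisfies Assumption 1 with $\epsilon=2s$, $\Delta=\delta/2$ and $\zeta=\zeta_N$. The nearest point of $X_N$ to any $x\in\mathcal X_l$ lies in $A_l$.*

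*(b) Suppose $X_N$ is an $r$-net of a set within Hausdorff distance $r$ of $\mathcal C$, where $r\le c\min(\delta,1)$ is arbitrary. Then (i) holds for $28r\le\sigma\le c\delta$, and (ii) holds for $\sigma\ge28r$.*

*Proof.* (a) The balls of radius $s$ about the points of $A_l$ cover the closure of $\mathcal X_l$, and each of them meets it. This closure is connected, so $A_l$ is $2s$-connected. By Lemma 4.1, $|A_l|\ge c/V(s)>1$. Different groups are at Euclidean distance at least $\delta-2s\ge\delta/2$, so any path between them has a leg at least this long. A point of $\mathcal X_l$ is within $s$ of $A_l$ and at least $\delta-s$ from the other groups.

(b) Part (a) applies with $s=2r$. Each $A_l$ is $r$-separated and is covered by $C/V(r)$ balls of radius $3r$. Therefore $|A_l|\asymp1/V(r)$ and $\zeta_N\le C$. Now apply Corollary 5.2 with $\epsilon=4r$. ∎

*Proof of Theorem 3.3.* On the event of Proposition 4.3, every light path contains a cluster point, so it starts within $ph=r$ of $\mathcal C$. On the event of Theorem 4.5, every point of $\mathcal C$ is within $2h\le r$ of a starting point. Apply Lemma 5.3(b). ∎

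*Proof of Theorem 3.4.* Work on the events of Propositions 4.2 and 4.4.

In case (a), all cluster points survive because $k<m$. Each $A_l$ is $\theta$-connected and lies within $k\theta\le\delta/4$ of $\mathcal X_l$. So Assumption 1 holds with $\epsilon=\theta$ and $\Delta=\delta/2$. The bound on $\zeta_N$ follows from Proposition 4.2 and $|A_l|\ge m$.

In case (b), $\theta^D\le CL/m$, so $k\theta\le1/L$. Thus Lemma 5.3(a) applies with $s=1/L$.

In both cases Corollary 5.2(a) completes the proof. ∎

### 5.3 Comparison with Related Methods

For $\tau=0$, the tolerated noise levels compare as follows. Numbering for LMM follows the revised arXiv version.

| Result | Task | Order of $\tilde n$ |
|---|---|---|
| LMM, Theorem 3.10 | Eigengap and labels | $m^{\frac D{d+1}\frac k{k+1}}$ |
| LMM, Theorems 4.11 and 5.12, with $k\asymp L$ | Eigengap and labels | $m^\alpha L^{-\alpha-1}$ |
| Arias-Castro (2011) | Labels | $o(m^\alpha L^{1-\alpha})$ |
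| Scan statistic (Section 2.3) | Detection only | $o(m^\alpha)$ |
| Theorem 3.4 | Eigengap and labels | $m^\alpha$ |
| Theorem 3.3 | Eigengap and labels | $m^\alpha L^{\alpha-1}$ |

Theorem 5.1 sharpens Theorem 5.5 of LMM and uses the block structure that they identified. For the unnormalized ultrametric Laplacian the spectrum is known in closed form; see, for example, Morán Ledezma (2026).

## 6 Optimality of the Noise Level

The next theorem is proved in Appendix C.

**Theorem 6.1.** *In any ball of radius $1/10$ contained in $[0,1]^D$ there is a random set $S\in\mathcal S_d(\kappa,\epsilon_0)$ with the following property. Let $M\ge C_4\Psi(m)$. Draw $m$ uniform points on $S$ and $M-m$ uniform points in the cube, and shuffle them. The resulting law is within total variation distance $0.01$ of the law of $M$ uniform points.*

*Proof of Theorem 3.5.* Place independent copies of $S$ in three such balls at mutual distance at least $1/10$. Let $P_{123}$ be the law with all three clusters and $M-m$ noise points. Let $P_{ij}$ be the law with clusters $i,j$ and $M$ noise points.

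By Theorem 6.1, $P_{ij}$ and $P_{123}$ are within total variation distance $0.01$, even if the members of clusters $i$ and $j$ are revealed. Hence the error probabilities of an estimator of $K$ under $P_{12}$ and $P_{123}$ sum to at least $0.99$. This proves (a), since each law is a mixture of models in $\mathcal M$.

For (b), run the procedure under $P_{123}$, and let $\pi_i$ be the fraction of cluster $i$ that it puts in the first group. Its accuracy on clusters $i,j$ is $(1+|\pi_i-\pi_j|)/2$. For at least one pair this is at most $3/4$. So for some fixed pair it is at most $3/4$ with probability at least $1/3$. Under $P_{ij}$ that probability is at least $1/3-0.01$. ∎

*Proof of Corollary 3.6.* By Theorems 3.3 and 3.5, it remains to show that $\tilde n^*(m)\ge cm^2$.

Divide the unit cube into cells of small fixed side $s$. By Lemma 4.1 there is a constant $c_*$, independent of $s$, such that every ball $B(z,s)$ with $z\in S_l$ meets a cell of $\mu_l$-mass at least $8c_*s^d$. With probability $1-o(1)$, every cell of such mass holds at least $4c_*ms^d$ cluster points. By Chebyshev's inequality, all noise counts are within $c_*ms^d$ of $\tilde ns^D$, except with probability $\tilde n/(c_*ms^d)^2$.

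Keep the data in the cells that hold more than $ns^D+c_*ms^d$ points. On these events no cell without cluster points is kept. Since $n-\tilde n\le3m$, every cell of mass at least $8c_*s^d$ is kept, provided $3s^{D-d}<2c_*$. The kept set is therefore within Hausdorff distance $(1+\sqrt D)s$ of $\mathcal C$, and Lemma 5.3(b) applies. The failure probability is below $0.1$ when $\tilde n\le cm^2$. ∎

## 7 Implementation of Product Denoising

Light paths can be found by color coding (Alon et al., 1995). Color the data at random with $p$ colors. For each point and each set of colors, compute the least product of legs over paths that start at that point, use each of those colors once, and have legs at most $h$. Dynamic programming does this in $O(2^pn^2)$ operations.

A fixed light path receives distinct colors with probability at least $e^{-p}$. So $\lceil2e^p\log n\rceil$ repetitions find all starting points with probability at least $1-1/n$. The spectral step involves only $O(r^{-d})=n^{o(1)}$ points. The total cost is $n^{2+o(1)}$.

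## 8 Conclusions and Future Directions

With suitable denoising, LLPD spectral clustering tolerates the optimal order of outliers in the LDLN model whenever $d\ge2$ and $\tau=0$.

Several questions remain. For $d=1$ our bounds differ by a factor $L^D$. The lower bound for $d\ge2$ uses nonsmooth clusters, and we prove no lower bound for thick tubes. Finally, we have not optimized constants or run experiments, so the value of the logarithmic gain at practical sample sizes is untested.

## Appendix A. Proofs from Section 4

### A.1 Proof of Proposition 4.4

*Case (a).* We may replace $\theta$ by $\min(\theta,\epsilon_0/3)$. Take a $\theta/4$-net of $\mathcal X_l$. The probability that some ball of radius $\theta/4$ about a net point misses $X_l$ is at most $CV(\theta)^{-1}e^{-cmV(\theta)}$, which is below $1/m$ for $C_3$ large. If no ball misses $X_l$, then $X_l$ is $\theta$-connected by Lemma 4.1.

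*Case (b).* We look for runs of occupied balls, in the spirit of Arias-Castro et al. (2006). Put $s=1/L$, so that $k\theta=o(s)$. Fix $z\in\mathcal X_l$ and take a $4k\theta$-net of $\mathcal X_l\cap B(z,s/4)$. By Lemma 4.1 it has $T\ge cs^Dk^{-D}/V(\theta)$ points.

For each of these points $w$, take a $\theta/4$-net of $\mathcal X_l$ containing $w$. That net is $\theta/2$-connected and has more than $k$ points, so it has a $\theta/2$-connected subset of $k+1$ points containing $w$. Call the balls of radius $\theta/8$ about this subset a *run*.

The run lies in $B(w,k\theta)$, and all balls in all $T$ runs are disjoint. If each ball of a run contains a sample point, those points are $\theta$-connected and survive.

Except with probability $e^{-cm}$, the sample $X_l$ can be coupled to contain a Poisson process of intensity $m\mu_l/2$. In that process the balls are occupied independently, each with probability at least $q=1-e^{-y}$, where $y=c_3mV(\theta)$. So the probability that no run is fully occupied is at most $\exp(-Tq^{k+1})$.

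- If $y\le2$, then $q\ge y/3$. Use $k^{-D}\ge2^{-Dk}$ and set $c_2=2^{-D}c_3/3$. Then $Tq^{k+1}\ge cs^Dm(c_2mV(\theta))^k\ge cL$.
- If $y>2$, then $q^{k+1}\ge e^{-(k+1)/6}\ge m^{-1/3}$. Also $T\ge cmL^{-2D-1}$, so again $Tq^{k+1}\ge cL$.

A union bound over $l$ and over the $O(L^D)$ points $z$ of an $s/4$-net finishes the proof. ∎

### A.2 Proof of Theorem 4.5

We count paths built from pairs, pairs of pairs, and so on, at widely separated scales. The variance bound is modeled on the second moment method for balanced subgraphs (Janson et al., 2000).

Fix $l$ and $z\in\mathcal X_l$, and use only $m$ points of $X_l$. Put $b_0=C_1^d\ge1$. Constants $c,C$ in this proof do not depend on $b_0$. By Lemma 4.1 there is a constant $\Lambda\ge e$ such that
$$\mu_l\{y:\ g/\Lambda<\|y-x\|^d\le g\}\ge cg\tag{3}$$
whenever $x\in\mathcal X_l$ and $\Lambda\tau^d\le g\le(\epsilon_0/3)^d$.

**Step 1: choosing the scales.** Write $p=2^J$ and consider the complete binary tree with leaves $1,\dots,p$ in order. Leaves have height $0$. Each internal node is the lowest common ancestor of exactly one pair $(i,i+1)$, and we associate it with the $i$th leg of a path. Put $a_j=2^{-j}L$, so that $a_J=L/p\ge L^{2/3}$.

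A *profile* assigns a number $N_v$ to each node $v$ as follows.

- At leaves, $N_v=m$.
- At height $1\le j<J$, $N_v$ is an integer power of $\Lambda$ with $a_j\le\log N_v\le1.1a_j$.
- At the root, $N_v=(b_0/L)^p$. For large $m$ this gives $-0.1a_J\le\log N_v\le0$.

Each of the $p2^{-j}$ nodes of height $1\le j<J$ has between $c2^{-j}L$ and $L$ choices. Since $\sum_j j2^{-j}=2$, the number of profiles is between $c^pL^{p-2}$ and $L^p$.

For a node $v$ with children $v',v''$, put $g_v=N_v/(N_{v'}N_{v''})$. Let $|u|$ be the number of leaves of the subtree rooted at $u$. Taking the product over the internal nodes of this subtree gives
$$m^{|u|}\prod_{v\preceq u}g_v=N_u.\tag{4}$$
At every height $1\le j\le J$, the definition gives
$$-4.5a_j\le\log g_v\le-2.9a_j.\tag{5}$$
Thus $g_v$ increases with height. At height one, $g_v\ge m^{-3/2}\ge\Lambda\tau^d$. At every height, $g_v^{1/d}\le e^{-2.9a_J/d}\le h$. So (3) applies to every $g_v$.

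A tuple $(x_1,\dots,x_p)$ *realizes* a profile if the $d$th power of the leg at each $v$ lies in $(g_v/\Lambda,g_v]$. Such a tuple is light, because (4) gives $\prod_vg_v=(b_0/(mL))^p\le\theta^{dp}$.

A tuple realizes at most one profile. Indeed, at a lowest node where two profiles differ, the values of $g_v$ differ by a factor of at least $\Lambda$.

**Step 2: distances determine the tree.** Suppose a tuple realizes a profile, and leaves $i,i'$ have lowest common ancestor $v$ of height $j$. The part of the path between them consists of the leg at $v$ and fewer than $p$ legs of lower height. By (5), the total length of those lower legs is at most $p\Lambda^{1/d}e^{-1.3a_j/d}\le1/2$ times the leg at $v$. Therefore
$$\|x_i-x_{i'}\|\le2g_v^{1/d},\qquad -5a_j<d\log\|x_i-x_{i'}\|<-2.5a_j.\tag{6}$$
These intervals are disjoint for different $j$. So two orderings of the same points that both realize profiles differ by an automorphism of the tree. There are $2^{p-1}$ automorphisms.

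**Step 3: the first moment.** Let $Z$ count the ordered tuples of distinct sample points that start in $B(z,h)$ and realize a profile. Expose the points in order and apply (3):
$$\mathbb EZ\ge(m/2)^p\cdot ch^d\cdot c^pL^{p-2}\cdot\Big(\frac{b_0}{mL}\Big)^p\ge(cb_0)^p.$$
The last step uses $h^dL^{-2}\ge e^{-(d+2)p}$.

**Step 4: the variance.** Tuples with disjoint index sets are independent. By Step 2, pairs of tuples with the same index set contribute at most $2^{p-1}\mathbb EZ$ to the variance.

For the remaining pairs, condition on the first tuple. There are at most $L^p(p+1)^p$ ways to choose the profile of the second tuple, the nonempty proper set $I$ of its shared positions, and the shared points. Fix these choices.

The leaves outside $I$ split into maximal subtrees containing no leaf of $I$. Let $u$ be the root of one of them, with parent $v$ and sibling $u'$. By maximality, some leaf below $u'$ is in $I$. By (6), the first point below $u$ lies within $2g_v^{1/d}$ of that shared point. Each later point below $u$ lies within the prescribed leg length of its predecessor.

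By Lemma 4.1 and (4), the expected number of ways to fill this subtree with new sample points is at most
$$(Cm)^{|u|}g_v\prod_{w\preceq u}g_w=C^{|u|}\frac{N_v}{N_{u'}}\le C^{|u|}e^{-0.9a_J}.$$
Different subtrees use different sample points, so these bounds multiply, and there is at least one subtree. Partially overlapping pairs therefore contribute at most
$$(CL(p+1))^pe^{-0.9L/p}\,\mathbb EZ\le\mathbb EZ,$$
where we used $p\le L^{1/3}$.

Altogether $\operatorname{Var}Z\le2^p\,\mathbb EZ$, so $\mathbb P(Z=0)\le(C/b_0)^p$. Take a union bound over $l$ and over the $O(e^{dp})$ points $z$ of an $h$-net of $\mathcal X_l$. The total is at most $e^{-p}$ when $b_0$ is large. ∎

## Appendix B. Proof of Theorem 5.1

Let $P=\mathbf D^{-1/2}W\mathbf D^{-1/2}$. It has norm one and eigenvalues $1-\lambda_i$.

### B.1 The First $K$ Eigenvalues

For $0\le s<1$, the relation $W_{xy}>s$ is an equivalence relation, so its indicator matrix $J_s$ is positive semidefinite. Hence
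$$W=\int_0^1J_s\,ds\ \succeq\ \int_b^1J_s\,ds=(W-b)_+\ \succeq\ 0,$$
where the positive part is taken entrywise. In particular $\lambda_N\le1$.

The matrix $(W-b)_+$ is block diagonal. Let $w_l\ge a$ be the mean of $W$ on $A_l\times A_l$, and let $g$ be a vector with constant value $g_l$ on each $A_l$. Then
$$g^TWg\ge\sum_lg_l^2|A_l|^2(w_l-b),\qquad g^T\mathbf Dg\le\sum_lg_l^2|A_l|^2\big(w_l+(\zeta-1)b\big).$$
So $g^TWg\ge\gamma\,g^T\mathbf Dg$ on a $K$-dimensional space. The min-max principle gives $\lambda_K\le1-\gamma$.

### B.2 The Remaining Eigenvalues

Write $W=W_0+E$, where $W_0=\min(W,a)$ entrywise. Since $\Delta>\epsilon$, the ultrametric inequality makes $\rho$ constant on $A_l\times A_{l'}$ for $l\ne l'$. So $W_0$ is constant on every block and has rank at most $K$. The matrix $E$ is block diagonal, with $0\le E\le\eta W$ entrywise.

Write $P=P_0+R$ for the corresponding normalized matrices. Then $0\le R\le\eta P$ entrywise, so $\|R\|\le\eta$. Weyl's inequality gives $\lambda_{K+1}\ge1-\eta$.

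### B.3 The Spectral Embedding

Put $s_l=\sum_{x\in A_l}1/d_x\le1/a$. Let $U$ have the orthonormal columns $s_l^{-1/2}\mathbf D^{-1/2}\mathbf 1_{A_l}$, and let $\Sigma=\operatorname{diag}(1-\lambda_i)_{i\le K}$. The range of $P_0$ lies in that of $U$. So for some $K\times K$ matrix $Q$,
$$\Phi=P\Phi\Sigma^{-1}=UQ+R\Phi\Sigma^{-1}.$$
The last term has norm at most $\eta/\gamma$. Thus the singular values of $Q$ are within $\eta/\gamma$ of one, and $\|Q-O\|\le\eta/\gamma$ for some orthogonal matrix $O$. Let $o_l$ be the rows of $O$.

For $x\in A_l$, row $x$ of $R$ has norm at most $\eta\sqrt{s_l/d_x}$. Therefore
$$\big\|\sqrt{d_xs_l}\,\Phi_x-o_l\big\|\le(1+1/a)\,\eta/\gamma.$$
If $\eta/\gamma\le1/20$, then $a\ge0.95$. The angle between $\Phi_x$ and $o_l$ is then at most $\arcsin(2.06\eta/\gamma)\le2.1\eta/\gamma$. After normalization, distances within groups are at most $0.21$, and distances between groups are at least $\sqrt2-0.21>4(0.21)$. ∎

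## Appendix C. Proof of Theorem 6.1

We use a truncated second moment argument (see Ingster and Suslina, 2003). Random paths were used as priors for detection on graphs by Arias-Castro et al. (2008). Constants in this appendix depend only on $d$ and $D$.

### C.1 A Random Cluster

Assouad (1983, Section 4) proved that for $0<e<1$, the metric space $([0,1],|s-t|^e)$ has a bi-Lipschitz embedding into $\mathbb R^D$ whenever $D>1/e$. So for $d\ge2$ there is a curve $\Gamma_0$ with $\|\Gamma_0(s)-\Gamma_0(t)\|^d\asymp|s-t|$. For $d=1$ take a segment. Scale and translate $\Gamma_0$ to lie within $1/20$ of the center of the given ball.

Let $\psi(x)=(1-|x|)_+$ and $H=\lceil3\log_2m\rceil$. Let the vectors $\xi_{i,a}$ be independent and uniform in the unit ball of $\mathbb R^D$. Define
$$\Gamma(t)=\Gamma_0(t)+\beta\sum_{i=0}^H2^{-i/d}\sum_{a=0}^{2^i}\xi_{i,a}\,\psi(2^it-a).$$
Each inner sum has norm at most one, and it changes by at most $2\min(1,2^i|s-t|)$ between $s$ and $t$. The perturbation therefore changes by at most $C\beta|s-t|^{1/d}$ if $d\ge2$, and by at most $C\beta L|s-t|$ if $d=1$.

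Take $\beta=c$ for $d\ge2$ and $\beta=c/L$ for $d=1$, with $c$ small. Then for every $\xi$ the curve stays in the ball and satisfies
$$c|s-t|\le\|\Gamma(s)-\Gamma(t)\|^d\le C|s-t|.\tag{7}$$

By (7), $\mathcal H^d(\Gamma(E))$ is comparable to the Lebesgue measure of $E$. Also, the preimage of a small ball of radius $s$ centered on the curve lies between two intervals of length $\asymp s^d$. Thus $S=\Gamma([0,1])$ belongs to $\mathcal S_d(\kappa,\epsilon_0)$.

Given $\xi$, a uniform sample on $S$ has the form $\Gamma(t_1),\dots,\Gamma(t_m)$, where the $t_i$ are independent with density at most $C$. Their law depends continuously on $\xi$, since a small change in $\xi$ changes all distances on $S$ by a factor close to one.

### C.2 Truncation

For $t\in[0,1]^j$, let $\Pi(t)$ be the product of the $j-1$ gaps between its sorted coordinates, with $\Pi=1$ if $j=1$. Sorting and changing variables to the gaps gives, for $s>0$,
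$$\int_{[0,1]^j}\Pi(t)^{s-1}\,dt\le j!\,s^{-(j-1)}.\tag{8}$$

Put $u=1/(C_0mL)$, so that $u^{-1/L}\le e^2$ for large $m$. Let $G$ be the event that $\Pi(t_I)\ge u^{|I|}$ for every $I\subset\{1,\dots,m\}$ with $|I|\ge2$. Markov's inequality and (8) with $s=1/L$ give
$$\mathbb P(G^c)\le\sum_{j\ge2}\binom mjC^ju^{j(1-1/L)}j!\,L^{j-1}\le\frac1L\sum_{j\ge2}(Ce^2/C_0)^j\le\frac1L$$
for a large constant $C_0$, which we now fix.

Let $G_j$ be the set of $t\in[0,1]^j$ with $\Pi(t)\ge u^j$ and all gaps at least $u^2$. On $G$, every $j$-tuple of the parameters lies in $G_j$.

### C.3 Bounding the Marginal Densities

For fixed $t\in G_j$, we claim that $(\Gamma(t_1),\dots,\Gamma(t_j))$ has a density $f_t$ with
$$\|f_t\|_\infty\le(C\beta^{-D})^j\,\Pi(t)^{-\alpha}.\tag{9}$$
This is a form of local nondeterminism (Berman, 1973).

To prove it, assume $t_1<\dots<t_j$. For $t_1$, choose a hat function of level zero with value at least $1/2$ at $t_1$. For $k\ge2$, let $i$ be the least level with $2^{1-i}\le t_k-t_{k-1}$. Then $i\le H$ and $2^{-i}>(t_k-t_{k-1})/4$. Choose a hat function of that level with value at least $1/2$ at $t_k$. It vanishes at $t_1,\dots,t_{k-1}$, so the $j$ chosen functions are distinct.

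Condition on all other coefficients. The map from the $j$ chosen coefficients to $(\Gamma(t_k))_k$ is affine and block triangular, with determinant at least $(c\beta)^{Dj}\Pi(t)^\alpha$. This proves (9).

Let $q_j$ be the density of $j$ of the cluster points conditional on $G$, averaged over $\xi$. Since the parameters have density at most $C$ given $\xi$,
$$q_j\le C^j\int_{G_j}f_t\,dt.$$
Suppose $\int f_tf_{t'}>0$. Then two realizations of the curve pass through the same $j$ points, at parameters $t$ and $t'$ respectively. By (7), $|t'_a-t'_b|\le C|t_a-t_b|$ for all $a,b$. For fixed $t$, the set of such $t'$ has volume at most $C^j\Pi(t)$, as one sees by choosing its coordinates in the sorted order of $t$. Since $\int f_tf_{t'}\le\|f_t\|_\infty$, (9) gives
$$\int q_j^2\le(C\beta^{-D})^j\int_{G_j}\Pi(t)^{1-\alpha}\,dt.\tag{10}$$

### C.4 The Second Moment

Conditional on $G$, the likelihood ratio of the shuffled sample against $M$ uniform points is $\binom Mm^{-1}\sum_{|I|=m}q_m(x_I)$. If $|I\cap I'|=j$, the product of the corresponding terms has mean $\int q_j^2$ under the uniform law, and mean one if $j=0$.

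Two independent uniform $m$-subsets of $\{1,\dots,M\}$ share exactly $j$ elements with probability at most $\binom mj(m/M)^j$. So by (10), the chi-square divergence satisfies
$$\chi^2\le\sum_{j=1}^m\Big(\frac{C\beta^{-D}m^2}{M}\Big)^j\frac1{j!}\int_{G_j}\Pi(t)^{1-\alpha}\,dt.$$

- If $\alpha<2$, then $d\ge2$, and (8) bounds the integral by $j!\,(2-\alpha)^{-j}$.
- If $\alpha\ge2$, then $\Pi^{1-\alpha}\le(e^2u^{2-\alpha})^j\,\Pi^{-1+1/L}$ on $G_j$. So (8) bounds the integral by $j!\,(Cm^{\alpha-2}L^{\alpha-1})^j$.

With our choices of $\beta$, every case gives
$$\chi^2\le\sum_{j\ge1}\big(C\Psi(m)/M\big)^j\le10^{-4}$$
when $C_4$ is large. The total variation distance is at most $\mathbb P(G^c)+\tfrac12\sqrt{\chi^2}\le1/L+0.005\le0.01$. ∎
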